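# AN EXPONENTIAL BARRIER FOR LINEAR SLIDING-WINDOW CONTROL CONSISTENCY UNDER RANK DEFICIENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finite-Horizon Bridge Control (FBC) learns a rank-deficient diffusion bridge by repeatedly regressing the control onto its own values over a sliding window. Its nonlinear consistency theory sends the window length $h$ to zero. We show that training cannot stably follow this limit.

Consider a controllable linear diffusion with $n$ states, $m<n$ noise channels, horizon $T$ and log-linear terminal weights. As $h\to0$, every linear sliding-window rule of bounded gain either misses some optimal control by relative error $1-o(1)$, or amplifies worst-case regression errors by at least $\exp((a_\star(n/m)-o(1))T/h)$. Here $a_\star(r)=r(1+\cos E)$, where $E-\sin E=\pi/r$. For state-independent controls and errors, we attain this exponent whenever all controllability layers have dimension $m$. For linear underdamped dynamics the optimal growth factor is about $1.92$ per window. On one-dimensional kinetic Ornstein–Uhlenbeck dynamics, the lower bound also holds for the discrete FBC iteration with every ridge parameter. In the same state-independent setting, replacing sliding windows by fixed blocks reduces the amplification to a power of $1/h$ that is optimal among exact rules of bounded gain.

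## 1 INTRODUCTION

A diffusion bridge can be simulated by adding a suitable control to the reference dynamics. Control-consistency methods learn this control by a fixed-point iteration, in which the control at later times supplies the regression target at earlier times (Howard et al., 2026).

When the noise is rank deficient, one control value does not determine the covector needed to form the target. FBC (Anonymous, 2027) recovers the covector from a window of control values by inverting a controllability Gramian. That work proves exact recovery for controllable affine diffusions and, under regularity conditions, consistency for underdamped Langevin dynamics as the window shrinks. The cost it identifies for short windows is polynomial: with $r$ controllability layers, the smallest Gramian eigenvalue has order $h^{2r-1}$. Its bound on errors accumulated during training (Proposition B.13) assumes that the update is a contraction.

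We ask whether any choice of window weights can make training stable. The difficulty is visible for a free particle, whose optimal controls under log-linear weights are affine in time. The shortest unregularized FBC rule replaces $v_k$ by $2v_{k+1}-v_{k+2}$. It reproduces every affine control, but it triples an error of alternating sign. One might hope to remove this effect by smoother weights, regularization, damping or coupling between control channels. We show that none of these removes it.

Our contributions, all for linear diffusions with log-linear terminal weights, are:

- An exponential lower bound for all linear sliding-window rules of bounded gain under rank deficiency, including biased rules (Theorem 4.1).
- An explicit rule attaining the exponent for state-independent controls and errors, when all controllability layers have equal dimension. This determines the shortest usable window, with its leading constant (Theorem 4.2 and Corollary 4.3).
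- The same lower bound for the discrete FBC iteration on one-dimensional kinetic dynamics, and an exponential bound under independent Gaussian errors (Theorem 4.4).
- A blockwise rule with polynomial amplification in the state-independent setting, optimal among exact rules of bounded gain (Theorem 5.1).

## 2 RELATED WORK

**Control consistency and stop-gradient training.** Howard et al. (2026) introduced control-consistency losses for elliptic diffusions. Anonymous (2027), the closest work, introduced the window recovery and the inexact relaxed iteration studied here. Shen et al. (2026) characterize stationary points of stop-gradient regression and prove convergence for flow-map objectives. Ariq & Wiest (2026) determine worst-case transients of two-block cascaded iterations. We know of no earlier lower bound for control-consistency training under rank deficiency.

**Barriers for one-sided schemes.** The qualitative mechanism is classical. A positive-real function has only simple zeros on the boundary of its half-plane (Brune, 1931). Stable one-sided difference schemes have limited order (Engquist & Osher, 1981; Iserles & Strang, 1983), and a related obstruction causes instability in vehicle strings (Seiler et al., 2004). We take from Reichel & Trefethen (1992) the use of truncated exponentials as approximate eigenvectors. These ideas give some positive growth rate for a fixed scalar kernel that reproduces affine functions. We find the optimal rate over all kernels, allowing them to be matrix valued, biased and dependent on $h$.

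**Entire functions and blockwise methods.** Our phase estimate uses the monotonicity of the phase of Hermite–Biehler functions (Levin, 1996). Littmann & Spanier (2013) study different extremal problems that combine positivity with a prescribed nonreal zero. Our blockwise rule follows the idea of upwind discontinuous Galerkin methods, which keep several unknowns per cell (Lesaint & Raviart, 1974).

## 3 PRELIMINARIES

Consider
$$dX_s=(AX_s+Gv_s)\,ds+G\,dW_s,\qquad 0\le s\le T,$$
where $G\in\mathbb R^{n\times m}$ has rank $m$ and $(A,G)$ is controllable. Let $r$ be the least integer with $\operatorname{rank}[G,AG,\dots,A^{r-1}G]=n$. Then $r\ge n/m$. We call the pair *balanced* if $n=rm$. Single-input systems are balanced, as are linear underdamped Langevin systems in every dimension, for which $r=2$.

From now on, $t=T-s$ denotes the remaining time. For the terminal weight $F(x)=e^{\xi^\top x}$, Doob's transform gives the optimal control
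$$y_\xi(t)=G^\top e^{A^\top t}\xi .$$
By controllability, these controls form a space $\mathcal Y$ of dimension $n$.

For linear dynamics, an FBC target is a deterministic linear combination of future control values. State-independent controls therefore remain state independent when the regression errors are, and a lower bound for such runs is a lower bound for the iteration. Throughout, controls are bounded Borel functions $v:[0,T]\to\mathbb R^m$. We write $\|\cdot\|$ for the $L^2(0,T)$ norm. The KL divergence between the path laws generated by $v$ and $y$ is $\frac12\|v-y\|^2$.

**Rules.** A *rule* with look-ahead $h$ and gain at most $L$ is a linear, $L^2$-bounded map $\mathcal T$ satisfying
$$|(\mathcal Tv)(t)|\le L\sup_{[t-h,t]}|v|,\qquad h\le t\le T .$$
It is *exact* if $\mathcal Ty=y$ on $[h,T]$ for all $y\in\mathcal Y$. It is *sliding* if
$$(\mathcal Tv)(t)=\int_{[0,1]}\mu(d\tau)\,v(t-h\tau)\tag{1}$$
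for a finite real $m\times m$ matrix measure $\mu$. The measure may depend on $A,G,T$ and $h$. Gramian recovery followed by transport to the anchor has this form, for any ridge parameter and any fixed quadrature.

**Training.** We give the learner the true control on the terminal window and iterate
$$v_{k+1}=(1-\rho_k)v_k+\rho_k(\mathcal Tv_k+d_k)\ \text{ on }[h,T],\qquad v_k=y\ \text{ on }[0,h).\tag{2}$$
Here $d_k$ is the regression error, $\rho_k\in(0,1]$ and $\sum_k\rho_k=\infty$. The *error floor* is
$$\mathcal E(\mathcal T,\eta)=\sup_{y\in\mathcal Y,\ \|y\|\le1}\ \sup_{\|d_k\|_\infty\le\eta}\ \limsup_{k\to\infty}\|v_k-y\|,\qquad\eta>0 .$$
All our bounds on $\mathcal E$ hold uniformly over the schedule $(\rho_k)$ and the initialization, including $v_0=y$. For comparison, using no control at all has worst-case error $1$.

## 4 THE SLIDING-WINDOW BARRIER

### 4.1 Lower Bound under Rank Deficiency

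For real $r>1$, define
$$a_\star(r)=\max_{0<\theta<\pi/2}(2r\theta-\pi)\cot\theta>0 .\tag{3}$$
Differentiating and setting $E=2\theta$ gives a case of Kepler's equation:
$$a_\star(r)=r(1+\cos E),\qquad E-\sin E=\pi/r .$$
Thus $a_\star(2)\approx0.653$, $a_\star(3)\approx1.837$, and $a_\star(r)\sim2r$ as $r\to\infty$.

**Theorem 4.1 (Sliding-window barrier).** *Let $m<n$, $0<a<a_\star(n/m)$ and $0<\delta<1$. There is $h_0=h_0(A,G,T,a,\delta)>0$ such that every sliding rule with look-ahead $h\le h_0$ and gain at most $L$, where $L>0$, satisfies*
$$\mathcal E(\mathcal T,\eta)\ge\min\{1-\delta,\ \eta\,e^{aT/h}/L\}\qquad\text{for all }\eta>0 .$$

The theorem does not assume that the rule is exact or consistent. Rank deficiency is essential. If $m=n$, the next-step rule $(\mathcal Tv)(t)=G^\top e^{hA^\top}G^{-\top}v(t-h)$ is exact with gain $1+O(h)$, and induction over windows gives $\mathcal E=O(\eta/h)$.

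The theorem also limits contraction arguments. Suppose an exact sliding rule contracts errors by a factor $\vartheta<1$ in a norm satisfying $\|v\|\le\|v\|_*\le M\|v\|_\infty$. Then $\mathcal E\le M\eta/(1-\vartheta)$, so taking $\eta$ small gives $M/(1-\vartheta)\ge e^{aT/h}/L$.

The proof uses the *symbol*
$$g(z)=I-\int_{[0,1]}e^{-z\tau}\mu(d\tau).$$
To learn $n$ independent controls, $\det g$ needs $n$ zeros near the origin. These zeros force its phase to rise. Stability allows a phase of at most $\pi/2$ for each of the $m$ eigenvalues. Comparing the two requirements yields (3).

### 4.2 Optimal Sliding Rules

**Theorem 4.2 (Attainment).** *Let $m<n$ and $a>a_\star(r)$. There is $C$ such that, for all sufficiently small $h$, some exact sliding rule with look-ahead $h$ and gain at most $2$ satisfies*
$$\mathcal E(\mathcal T,\eta)\le C\eta\,e^{aT/h}\qquad\text{for all }\eta>0 .$$

The rule is given explicitly in Appendix A.4. For balanced pairs the two exponents agree. Substituting $h=cT/\log(1/\eta)$ into both theorems gives a threshold.

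**Corollary 4.3 (Shortest usable window).** *Let $(A,G)$ be balanced with $m<n$, and fix $L\ge2$ and $c>0$. Let $\mathcal E^\star(\eta)$ be the infimum of the error floor over sliding rules with gain at most $L$ and look-ahead $cT/\log(1/\eta)$. As $\eta\to0$,*
$$\liminf\mathcal E^\star(\eta)\ge1\quad\text{if }c<a_\star(r),\qquad\quad\mathcal E^\star(\eta)=\eta^{\,1-a_\star(r)/c+o(1)}\quad\text{if }c>a_\star(r).$$

Halving the window therefore requires about twice as many correct digits in the regression.

### 4.3 The FBC Iteration

The backward correction in FBC has weights that depend on the remaining time, so the full algorithm is not exactly of the form (1). We treat it directly for
$$dq=p\,ds,\qquad dp=(-\Omega q-\gamma p+v)\,ds+dW,\qquad q,p,\Omega,\gamma\in\mathbb R .\tag{4}$$
The case $\Omega=\gamma=1$ gives the kinetic Ornstein–Uhlenbeck dynamics of Anonymous (2027).

Let $\mathcal T_{\rm FBC}$ be the target map of their Algorithm 1, recalled in Appendix A.5. The auxiliary drift may be either $(p,-\gamma p)$ or the full drift. The time step is $\Delta$, with $T/\Delta$ an integer. We identify grid functions with step functions on the cells $[i\Delta,(i+1)\Delta)\subset[0,T]$, and replace $y$ in (2) and in $v_k-y$ by its grid samples.

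**Theorem 4.4 (Barrier for FBC).** *Consider (4). Fix a recovery length $K_w\ge2$ and a correction length $K_c\ge1$, and put $h=(K_w+K_c-1)\Delta$. Let $0<a<a_\star(2)$ and $0<\delta<1$. For all sufficiently small $\Delta$, every ridge parameter $\varepsilon\ge0$ and every $\eta>0$,*
$$\mathcal E(\mathcal T_{\rm FBC},\eta)\ge\min\{1-\delta,\ \eta\,e^{aT/h}\}.$$
*If instead $\rho_k=\rho$ and the errors are independent $N(0,\eta^2)$ variables across iterations and grid points, then some unit $y\in\mathcal Y$ satisfies*
$$\limsup_k\mathbb E\|v_k-y\|^2\ge\min\{1-\delta,\ \rho\,\eta^2e^{aT/h}\}.$$

This includes the whole range $\varepsilon=o(h)$ in which the one-window estimate of Anonymous (2027, Corollary 5.3) is consistent.

## 5 BLOCKWISE RECOVERY

Short look-ahead alone does not force exponential amplification. Put $\ell=h/2$ and $I_j=[j\ell,(j+1)\ell)$. For each block $I_j\subset[0,T]$, let $R_jv\in\mathcal Y$ be the least-squares fit to $v$ on $I_j$. This is Gramian recovery, performed once per block. Define
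$$(\mathcal T_{\rm blk}v)(t)=(R_{j-1}v)(t),\qquad t\in I_j\cap[0,T],\quad j\ge2 .$$

**Theorem 5.1 (Optimal polynomial amplification).** *There are $c,C>0$ such that the following hold for all sufficiently small $h$ and all $\eta>0$.*

1. *The rule $\mathcal T_{\rm blk}$ is exact, has look-ahead $h$ and gain at most $C$, and satisfies $\mathcal E(\mathcal T_{\rm blk},\eta)\le C\eta h^{-r}$.*
2. *Every exact rule with look-ahead $h$ and gain at most $L$ satisfies $\mathcal E(\mathcal T,\eta)\ge c\eta h^{-r}/(1+L)$.*

All targets in a block come from one covector, and the next recovery returns that covector unchanged. Recovery errors therefore add from block to block instead of multiplying.

## 6 CONCLUSION

In the model of Section 3, with a balanced rank-deficient pair, the best exact sliding rule of bounded gain amplifies errors by $\exp((a_\star(r)+o(1))T/h)$. Fixed blocks reduce this to order $h^{-r}$.

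For unbalanced pairs we have only placed the optimal exponent between $a_\star(n/m)$ and $a_\star(r)$. Our upper bounds do not cover nonlinear dynamics or state-dependent controls. Our lower bounds concern the function-space iteration (2). A network may suppress the growing oscillations through smoothing that is nonlocal in time, so the results do not contradict the reported FBC experiments. They show that a short-window training guarantee for FBC with subexponential constants needs some assumption beyond small regression error.

## A THEORY AND PROOFS

### A.1 Two Tests for the Error Floor

For a rule $\mathcal T$, let $\Pi$ be the orthogonal projector in $L^2(0,T)$ onto the closed space
$$\mathcal S=\{v:\ v=\mathcal Tv\text{ on }[h,T]\}.$$

**Lemma A.1 (Bias and amplification).**

1. *The run with $d_k=0$ satisfies $\limsup_k\|v_k-y\|\ge\|y-\Pi y\|$.*
2. *Let $w$ be a bounded complex control that vanishes on $[0,h)$ and has $\|w\|>0$. Let $\Re\lambda\ge0$, and put $f=(1+\lambda)w-\mathcal Tw$ on $[h,T]$. If $\|f\|_\infty\le\sigma\|w\|$ with $\sigma>0$, then $\mathcal E(\mathcal T,\eta)\ge\eta/(3\sigma)$.*

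*Proof.* For part 1, we may assume that $(v_k)$ is bounded in $L^2$. The averages $\bar v_k=\sum_{j<k}\rho_jv_j/\sum_{j<k}\rho_j$ satisfy
$$\mathcal T\bar v_k-\bar v_k=\frac{v_k-v_0}{\sum_{j<k}\rho_j}\to0\quad\text{on }[h,T].$$
Any weak limit point therefore lies in $\mathcal S$, at distance at most $\limsup_k\|v_k-y\|$ from $y$.

For part 2, normalize $\|w\|=1$. The change $e_k$ in the iterates caused by the errors obeys
$$e_{k+1}=(1-\rho_k)e_k+\rho_k(\mathcal Te_k+d_k),\qquad e_k=0\text{ on }[0,h).\tag{5}$$
Start at any iteration with $e_k=0$ and $c_k=0$, and temporarily allow complex errors. Taking $d_k=c_kf+\alpha_kw$ gives $e_k=c_kw$, where
$$c_{k+1}=(1+\rho_k\lambda)c_k+\rho_k\alpha_k .$$
Choose $|\alpha_k|=\eta/(2\|w\|_\infty)$, with the argument of $(1+\rho_k\lambda)c_k$. Since $|1+\rho_k\lambda|\ge1$, we have $|c_{k+1}|\ge|c_k|+\rho_k|\alpha_k|$. Thus $|c_k|$ exceeds $\eta/(2\sigma)$ after finitely many steps. Until then, $\|d_k\|_\infty\le\eta$.

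Either the real or the imaginary parts of these errors produce a real response of norm at least $\eta/(2\sqrt2\sigma)$. For one of the two overall signs, the total error $v_k-y$ is at least as large, whatever the earlier history. Repeating the construction proves the claim. □

### A.2 The Phase Inequality

Put $\Lambda_{r,b}(\omega)=2r\arctan(\omega/b)-\omega$ for $b>0$. The identity
$$\Lambda_{r,b}(b\tan\theta)-\pi=\tan\theta\,\big[(2r\theta-\pi)\cot\theta-b\big]$$
shows that
$$b<a_\star(r)\ \Rightarrow\ \max_{\omega\ge0}\Lambda_{r,b}>\pi,\qquad\quad b>a_\star(r)\ \Rightarrow\ \max_{\omega\ge0}\Lambda_{r,b}<\pi .\tag{6}$$

Call a symbol $g$ *$a$-stable* if every eigenvalue of $g(z)$ has positive real part whenever $\Re z>a$.

**Lemma A.2 (Growth and phase).** *Let $0<a<b$, let $g$ be $a$-stable, and put $\varphi=\det g/\det g(b)$. There is $C=C(a,b,m)$ such that*
$$|\varphi(z)|\le C(1+|z|)^{2m}e^{m(b-\Re z)_+},\qquad z\in\mathbb C .\tag{7}$$
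*If $P$ is a real polynomial and $\varphi/P$ is entire, then*
$$\int_0^\omega\Re\frac{P'}{P}(b+iu)\,du\le\frac m2(\pi+\omega),\qquad\omega>0 .\tag{8}$$

*Proof.* On $\Re z>a$, define $l(z)=\operatorname{tr}\log g(z)$ using the principal matrix logarithm. This function is holomorphic, is real on the real axis, and satisfies $e^l=\det g$ and $|\Im l|<m\pi/2$. Hence $H=\exp((l-l(b))/m)$ has positive real part, with $H(b)=1$ and $H^m=\varphi$.

The Schwarz lemma gives
$$\Big|\frac{H(z)-1}{H(z)+1}\Big|\le\varrho:=\Big|\frac{z-b}{z+b-2a}\Big|,\qquad\text{so}\qquad|H(z)|^{\pm1}\le\frac4{1-\varrho^2}=\frac{|z+b-2a|^2}{(b-a)(\Re z-a)} .$$
Consequently,
$$|\varphi(z)|^{\pm1}\le C(a,b,m)(1+|z|)^{2m},\qquad\Re z\ge b.\tag{9}$$

Put $\psi=\varphi/P$ and
$$\Theta(z)=e^{-m(z-b)}\,\frac{\psi(2b-z)}{\psi(z)} .$$
This function is holomorphic on $\Re z>a$. It has modulus one on $\Re z=b$, because $2b-z=\bar z$ there.

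Since $\mu$ is supported in $[0,1]$, we have $|\varphi(z)|\le C_\mu\max(1,e^{-m\Re z})$. Together with (9), this shows that $\Theta$ grows at most polynomially on $\Re z\ge b$. The Phragmén–Lindelöf principle now gives $|\Theta|\le1$ there, a bound independent of $C_\mu$. Taking $P=1$ and using (9) proves (7).

For general $P$, the derivative of $\log|\Theta|$ in the positive real direction is nonpositive on $\Re z=b$. It equals $-m-2\Re(\psi'/\psi)$, so $\Re(\psi'/\psi)\ge-m/2$ on that line. Therefore
$$\frac{m\pi}2>\Im l(b+i\omega)=\int_0^\omega\Re\frac{\varphi'}{\varphi}(b+iu)\,du\ge\int_0^\omega\Re\frac{P'}{P}(b+iu)\,du-\frac{m\omega}2 .\qquad\square$$

### A.3 The Lower Bound

If $\psi$ is the Laplace transform of a compactly supported distribution, write $\psi(hD)$ for convolution with that distribution, rescaled as in (1). Here $D=d/dt$, and products of transforms correspond to compositions of operators. Controls are extended by zero outside $[0,T]$.

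**Lemma A.3 (Stable rules miss a bridge).** *Let $0<a<a_\star(n/m)$ and $\delta>0$. For all sufficiently small $h$, every sliding rule with an $a$-stable symbol admits a unit $y\in\mathcal Y$ with $\|\Pi y\|\le\delta$.*

*Proof.* Suppose there are counterexamples with $h_j\to0$ and symbols $g_j$. Fix $b\in(a,a_\star(n/m))$.

*Counting zeros.* By (7) and Montel's theorem, we may assume $\varphi_j\to\varphi_\infty$ locally uniformly. The limit is nonzero because $\varphi_\infty(b)=1$. Let $\nu\ge0$ be its order of vanishing at $0$, and choose a closed disc about $0$ containing no other zero.

By Hurwitz's theorem, $\varphi_j$ eventually has exactly $\nu$ zeros in this disc, and they tend to $0$. Let $P_j$ be the monic polynomial with these zeros. It is real, and $P_j\to z^\nu$. Passing to the limit in (8) gives
$$2(\nu/m)\arctan(\omega/b)-\omega\le\pi\qquad\text{for all }\omega>0 .$$
By (6), $\nu<n$.

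Put $\psi_j=\varphi_j/P_j$. By the maximum principle, $\psi_j$ converges uniformly on the disc to a function $\psi_\infty$ with $\psi_\infty(0)\ne0$. Outside the disc, $|P_j|$ is bounded below. Hence the $\psi_j$ satisfy (7) with a common constant. By the Paley–Wiener–Schwartz theorem, each is the Laplace transform of a real distribution supported in $[0,m]$.

*Counting solutions.* Let $v\in\mathcal S_j$, so that $g_j(h_jD)v=0$ on $(h_j,T)$. Put $w=\psi_j(h_jD)v$. Applying the adjugate of $g_j$, and separately the scalar $\psi_j$, gives
$$P_j(h_jD)w=0\ \text{ on }(mh_j,T),\qquad g_j(h_jD)w=0\ \text{ on }((m+1)h_j,T).$$
By the first equation, $w$ agrees on $(mh_j,T)$ with a sum of terms in $e^{zt/h_j}\mathbb C^m[t]$, where $z$ ranges over the zeros of $P_j$. By the second, $g_j(h_jD)$ annihilates each term.

Near such a zero $z$, the Smith form over the ring of holomorphic germs is
$$g_j(\zeta)=U(\zeta)\operatorname{diag}\big((\zeta-z)^{k_1},\dots,(\zeta-z)^{k_m}\big)V(\zeta),$$
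with $U$ and $V$ invertible. They act invertibly on $e^{zt/h_j}\mathbb C^m[t]$ through their Taylor series. The kernel of $g_j(h_jD)$ on that space thus has dimension $\sum_ik_i$, the multiplicity of $z$ as a zero of $\det g_j$.

It follows that $v\mapsto w|_{(mh_j,T)}$ has rank at most $\nu<n$ on $\mathcal S_j$. Hence there is a unit $y_j\in\mathcal Y$ with
$$\psi_j(h_jD)\Pi_jy_j=0\quad\text{on }(mh_j,T).$$

*Passing to the limit.* Let $\chi\in C_c^\infty((0,T);\mathbb R^m)$. For large $j$, we have $\langle\Pi_jy_j,\psi_j(-h_jD)\chi\rangle=0$. The common bound (7), Plancherel's theorem and dominated convergence give $\psi_j(-h_jD)\chi\to\psi_\infty(0)\chi$ in $L^2$. Thus $\Pi_jy_j\to0$ weakly. Since the unit sphere of $\mathcal Y$ is compact,
$$\|\Pi_jy_j\|^2=\langle\Pi_jy_j,y_j\rangle\to0,$$
a contradiction. □

**Proof of Theorem 4.1.** Fix $a'\in(a,a_\star(n/m))$. If the symbol is $a'$-stable, Lemmas A.3 and A.1(1) give $\mathcal E\ge1-\delta$ for small $h$.

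Otherwise there are $z$ with $x=\Re z>a'$, a number $\lambda$ with $\Re\lambda\ge0$, and a unit vector $\zeta$ such that $g(z)\zeta=-\lambda\zeta$. The function $e^{zt/h}\zeta$ is annihilated by $1+\lambda-\mathcal T$. Split it as $w_0+w$, where $w_0$ is supported on $[0,h)$ and $w$ on $[h,T]$.

Then $f=(1+\lambda)w-\mathcal Tw=\mathcal Tw_0$, so $\|f\|_\infty\le Le^x$. For $h\le T/2$, integrating over $[T-h,T]$ gives $\|w\|\ge\sqrt h\,e^{x(T/h-1)}$. Lemma A.1(2) yields
$$\mathcal E\ge\frac{\eta\sqrt h}{3L}\,e^{a'(T/h-2)},$$
which is at least $\eta e^{aT/h}/L$ for small $h$. □

### A.4 The Extremal Rule

**Lemma A.4 (Scalar symbol).** *Let $r\ge2$ be an integer and $a>a_\star(r)$. There is an entire function $\Gamma$ with $\inf_{\Re z=a}\Re\Gamma(z)>0$ such that, for each $0\le k\le r$, the function $\Gamma(z)/z^k$ is the Laplace transform of a finite real measure on $[0,1]$.*

*Proof.* Since $a_\star(r)<2r$, we can choose $b$ with $a_\star(r)<b<\min(a,2r)$. Write $s=z-b$ and
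$$U(s)=\Big(\frac{b+s}{b-s}\Big)^re^{-s},\qquad U(i\omega)=e^{i\Lambda_{r,b}(\omega)} .$$

We first find $r$ zeros of $1+U$ in $\Re s>0$. The odd function $\Lambda_{r,b}$ increases on $[0,\omega_0]$, where $\omega_0^2=2rb-b^2$. By (6), there is $\omega_1>\omega_0$ with $|\Lambda_{r,b}|<\pi$ on $[-\omega_1,\omega_1]$. Also, for $\Re s>0$,
$$\log|U(s)|=\frac r2\log\Big(1+\frac{4b\,\Re s}{|s-b|^2}\Big)-\Re s\le\Re s\,\Big(\frac{2rb}{|s-b|^2}-1\Big).$$

Consider the boundary of $\{\Re s>x,\ |s|<R\}$, with $x>0$ small and $R$ large. On the segment $\Re s=x$, $|\Im s|\le\omega_1$, continuity shows that $U$ avoids $(-\infty,0]$. On the rest of the boundary, $|s-b|^2>2rb$, so $|U|<1$. Hence $1+U$ avoids $(-\infty,0]$ on the whole boundary and has winding number zero. It has one pole inside, of order $r$, and therefore exactly $r$ zeros $s_1,\dots,s_r$, counted with multiplicity. This list is invariant under conjugation.

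Define
$$N(s)=(b-s)^r+(b+s)^re^{-s},\qquad Q(s)=\prod_{j=1}^r(s_j^2-s^2),\qquad\Gamma(z)=z^r\,\frac{N(z-b)}{Q(z-b)} .$$
Since $N=(b-s)^r(1+U)$ and $N(-s)=e^sN(s)$, the quotient $N/Q$ is entire.

For $0\le k\le r$, the entire function $\Gamma/z^k$ has the form $B_0(z)+B_1(z)e^{-z}$, with real rational functions $B_0,B_1$ bounded at infinity. Subtracting $B_0(\infty)+B_1(\infty)e^{-z}$ leaves an entire function bounded by $C\max(1,e^{-\Re z})/(1+|z|)$. By the Paley–Wiener theorem, this remainder is the Laplace transform of a function in $L^2[0,1]$. Thus $\Gamma/z^k$ is the transform of a real density plus atoms at $0$ and $1$.

Finally,
$$\Gamma(b+s)=\frac{(b^2-s^2)^r}{Q(s)}\,(1+U(s)).$$
For $s=i\omega$, we have $Q=\prod_j|s_j+i\omega|^2>0$ and $|U|=1$, so $\Re\Gamma\ge0$. As $|s|\to\infty$ in $\Re s\ge0$,
$$\Gamma(b+s)=1+(-1)^re^{-s}+o(1).$$
The bounded harmonic function $\Re\Gamma$ is therefore positive on $\Re z>b$. Along $\Re z=a$, its lower limit at infinity is at least $1-e^{b-a}>0$. Its infimum on that line is thus positive. □

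**Proof of Theorem 4.2.** By the definition of $r$, there are matrices $M_j$ with $A^rG=\sum_{j<r}A^jGM_j^\top$. Every $y\in\mathcal Y$ then solves $y^{(r)}=\sum_{j<r}M_jy^{(j)}$. For $\kappa>0$, take the rule with symbol
$$g(z)=\kappa\,\frac{\Gamma(z)}{z^r}\Big(z^rI-\sum_{j<r}h^{r-j}z^jM_j\Big).$$
Lemma A.4 shows that this is a sliding rule. It is exact because $g(hD)y=0$ on $[h,T]$.

The measure with transform $g$ differs from that with transform $\kappa\Gamma I$ by $O(h)$ in total variation. Also, $|1-\kappa\Gamma|^2=1-2\kappa\Re\Gamma+\kappa^2|\Gamma|^2$. We can therefore fix $\kappa$ and $\vartheta<1$ so that, for all small $h$, the gain is at most $2$ and
$$\sup_{\Re z=a}\|I-g(z)\|_{\rm op}\le\vartheta .$$

By Plancherel's theorem, $\mathcal T$ contracts the norm $\|v\|_a=\|e^{-at/h}v\|$ by the factor $\vartheta$. Exactness implies that $e_k=v_k-y$ satisfies (5). Hence $\limsup_k\|e_k\|_a\le\sqrt T\eta/(1-\vartheta)$. The bound $\|e_k\|\le e^{aT/h}\|e_k\|_a$ completes the proof. □

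### A.5 The Discrete FBC Target

Let $\Phi$ be the one-step transition matrix of the auxiliary drift, and let $C_0$ be the Jacobian of the remaining drift. For both splits, $G=(0,1)^\top$ and
$$\Phi^jG=(j\Delta+O(\Delta^2),\ 1+O(\Delta))^\top$$
for each fixed integer $j$. Moreover, $C_0^\top u$ is either $(-\Omega u_p,0)^\top$ or $0$.

At an anchor with remaining time $t$, FBC recovers the covector $j$ steps ahead as
$$\hat u_j=\arg\min_u\ \Delta\sum_{i=0}^{K_w-1}\big|(\Phi^{-i}G)^\top u-v(t-(i+j)\Delta)\big|^2+\varepsilon|u|^2 .$$
Unrolling the backward recursion (Anonymous, 2027, eq. 13) gives the target
$$\Big(1-\frac{K_c\Delta}t\Big)(\Phi^{K_c}G)^\top\hat u_{K_c}+\frac\Delta t\sum_{j=1}^{K_c}(\Phi^jG)^\top\hat u_j+\Delta\sum_{j=0}^{K_c-1}\Big(1-\frac{j\Delta}t\Big)(\Phi^jG)^\top C_0^\top\hat u_j .$$

The fitted values in ridge regression have Euclidean norm at most that of the data. Using the fitted values at $i=0,1$, we see that $(\hat u_j)_p$ and $\Delta(\hat u_j)_q$ are linear functions of the data, bounded uniformly in $\varepsilon$ and in small $\Delta$. The $j=0$ term vanishes because $G^\top C_0^\top=0$. With $J=K_w+K_c-1$, we conclude that
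$$(\mathcal T_{\rm FBC}v)(t)=\sum_{j=1}^J\Big(\kappa_j+\frac\Delta t\kappa_j'\Big)v(t-j\Delta).\tag{10}$$
The coefficients $\kappa_j,\kappa_j'$ do not depend on $t$ and are bounded uniformly in $\varepsilon$ and in small $\Delta$.

**Proof of Theorem 4.4.** Lemma A.1 holds for grid functions with the same proof. Suppose one of the assertions fails along a sequence with $\Delta\to0$. Pass to a subsequence on which all coefficients converge, with $\kappa_j\to\bar\kappa_j$. Put
$$\bar g(z)=1-\sum_{j=1}^J\bar\kappa_je^{-jz/J}.$$

*Case 1: $\bar g$ vanishes to order at most one at $0$.* Multiply $v=\mathcal T_{\rm FBC}v$ by the grid samples of $\chi\in C_c^\infty(0,T)$ and sum. Shifting the index and expanding $\chi$ gives
$$\langle v,\ \alpha_0\chi-\alpha_1\chi'-\alpha_2\chi/t\rangle=O(\Delta)\|v\|,$$
where the test functions are sampled on the grid and
$$\alpha_0=\frac{1-\sum_j\kappa_j}\Delta,\qquad\alpha_1=\sum_jj\kappa_j,\qquad\alpha_2=\sum_j\kappa_j' .$$

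If $|\alpha_0|\to\infty$, every bounded sequence of such $v$ converges weakly to zero. Otherwise, pass to a subsequence on which $\alpha_0$ converges. Then $\bar g(0)=0$ and $\alpha_1\to J\bar g'(0)\ne0$. Every weak limit solves $\alpha_1v'+(\alpha_0-\alpha_2/t)v=0$ on $(0,T)$, with the limiting coefficients.

In either event, the weak limits lie in a space of dimension at most one. Along a further subsequence, the maps $y\mapsto\Pi y$ converge weakly on the two-dimensional space $\mathcal Y$. The limit map annihilates some unit $y$, and then $\|\Pi y\|^2=\langle\Pi y,y\rangle\to0$.

By Lemma A.1(1), the run without errors has $\limsup_k\|v_k-y\|\ge1-o(1)$. This gives the first assertion along the subsequence. It also gives the second by Jensen's inequality, since that run is the mean of the Gaussian run.

*Case 2: $\bar g(0)=\bar g'(0)=0$.* Fix $a'\in(a,a_\star(2))$. Applying (8) with $m=1$ and $P=z^2$, and comparing with (6), shows that $\bar g$ is not $a'$-stable. Choose $z_0$ with $\Re z_0>a'$ such that $\lambda=-\bar g(z_0)$ has $\Re\lambda\ge0$. The nonzero polynomial
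$$B(u)=1+\lambda-\sum_{j=1}^J\bar\kappa_ju^j$$
vanishes at $e^{-z_0/J}$.

Choose $b\in(a,a')$ so that $B$ has no zero on $|u|=e^{-b/J}$. On this circle, expand $1/B(u)=\sum_{i\in\mathbb Z}\bar x_iu^i$. Since $B$ has a zero inside the circle, $\bar x_{i_0}\ne0$ for some $i_0<0$.

Let $(Sx)_i=x_{i-1}$, acting on two-sided sequences with norm $\sum_ie^{-bi/J}|x_i|$. The operator $B(S)$ is invertible, with inverse given by convolution with $\bar x$. In particular, $B(S)\bar x=\mathbf 1_{\{0\}}$.

Fix $\tau>0$ with $b(T-\tau)>aT$, and associate the index $i$ with the time $t=T+i\Delta$. Define $B_\Delta$ from $B(S)$ by replacing $\bar\kappa_j$ with $\kappa_j+\kappa_j'\Delta/t$ in the rows with $t\in[\tau,T)$. Then $B_\Delta\to B(S)$ in operator norm, so $x=B_\Delta^{-1}\mathbf 1_{\{0\}}$ converges to $\bar x$. For small $\Delta$,
$$|x_i|\le Ce^{b(t-T)/h},\qquad|x_{i_0}|\ge c>0 .$$

Let $w$ equal $x$ at grid times in $[\tau,T)$ and vanish elsewhere. By (10), the residual $f=(1+\lambda)w-\mathcal T_{\rm FBC}w$ involves only the discarded values of $x$ at times below $\tau$. Hence
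$$\|f\|_\infty\le Ce^{-b(T-\tau)/h},\qquad\|w\|\ge c\sqrt\Delta .\tag{11}$$
Lemma A.1(2) gives $\mathcal E\ge\eta e^{aT/h}$ for small $\Delta$.

For Gaussian errors, let $M=(1-\rho)I+\rho\mathcal T_{\rm FBC}$ act on grid functions vanishing on $[0,h)$. Put $\Sigma=\sum_{k\ge0}\|M^k\|_{\rm op}^2$. By independence,
$$\limsup_k\mathbb E\|v_k-y\|^2\ge\Delta\rho^2\eta^2\Sigma .$$
We may assume $\Sigma<\infty$. Writing $M^k=M^{\lfloor k/2\rfloor}M^{\lceil k/2\rceil}$ and using Cauchy–Schwarz gives $\sum_k\|M^k\|_{\rm op}\le2\Sigma$. Since $(1+\rho\lambda-M)w=\rho f$ and $|1+\rho\lambda|\ge1$, the Neumann series gives $\|w\|\le2\rho\Sigma\|f\|$. By (11),
$$\Delta\rho^2\eta^2\Sigma\ge c\rho\eta^2\Delta^{3/2}e^{b(T-\tau)/h}\ge\rho\eta^2e^{aT/h}$$
for small $\Delta$.

In each case both assertions hold along a subsequence, contradicting the choice of the sequence. □

### A.6 Blockwise Recovery

**Proof of Theorem 5.1(1).** Each $R_j$ is the identity on $\mathcal Y$, so the rule is exact. For $t\in I_j$, we have $I_{j-1}\subset[t-h,t]$, so its look-ahead is $h$.

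For $y\in\mathcal Y$, each component of $\tau\mapsto y(j\ell+\ell\tau)$ solves the scalar differential equation given by the characteristic polynomial of $\ell A$. As $\ell\to0$, the standard fundamental solutions of this equation converge uniformly on $[0,2]$ to $\tau^k/k!$, $0\le k<n$. Their Gram matrix on $[0,1]$ therefore stays uniformly nonsingular, and
$$\sup_{I_j\cup I_{j+1}}|y|\le C\ell^{-1/2}\|y\|_{L^2(I_j)} .$$
Since $\|R_jv\|_{L^2(I_j)}\le\sqrt\ell\sup_{I_j}|v|$, the gain is bounded.

We use the classical estimate that, for a controllable pair with $r$ layers and small $\ell$,
$$\int_0^\ell e^{A\tau}GG^\top e^{A^\top\tau}\,d\tau\succeq c\,\ell^{2r-1}I$$
(Seidman, 1988; also Anonymous, 2027, Theorem B.2). It implies $\|y\|_\infty\le C\ell^{1/2-r}\|y\|_{L^2(I_j)}$ for $y\in\mathcal Y$, where the supremum is over $[0,T]$. Thus $\|R_jd_k\|_\infty\le C\ell^{1-r}\eta$.

Put $c_{j,k}=R_j(v_k-y)\in\mathcal Y$. Then $c_{1,k}=0$. Applying $R_j$ to (5) gives, for $j\ge2$,
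$$c_{j,k+1}=(1-\rho_k)c_{j,k}+\rho_k(c_{j-1,k}+R_jd_k).$$
Because $\sum_k\rho_k=\infty$,
$$\limsup_k\|c_{j,k}\|_\infty\le\limsup_k\|c_{j-1,k}\|_\infty+C\ell^{1-r}\eta .$$
There are at most $T/\ell$ complete blocks, so all these limits are $O(\eta h^{-r})$. On each $I_j\cap[0,T]$ with $j\ge2$, equation (5) relaxes the error toward $c_{j-1,k}+d_k$. The same bound therefore holds for $\limsup_k\|v_k-y\|$. □

**Proof of Theorem 5.1(2).** By minimality of $r$, there is $\xi\ne0$ with $G^\top(A^\top)^j\xi=0$ for $0\le j\le r-2$. Then $y_\xi(t)=O(t^{r-1})$. Define
$$w(t)=\int_{T/2}^{\max(t,T/2)}y_\xi(t-u)\,du .$$
This function does not depend on $h$ and vanishes on $[0,T/2]$. It is nonzero because $y_\xi$ is analytic and nonzero.

Fix a window $[t_0-h,t_0]$. The part of the integral with $u\le t_0-h$ defines an element of $\mathcal Y$, because $\mathcal Y$ is translation invariant. The remaining part is $O(h^r)$ on the window. Exactness and the gain bound give
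$$\|w-\mathcal Tw\|_\infty\le C(1+L)h^r .$$
Lemma A.1(2), with $\lambda=0$, completes the proof. □
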